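# Gas Computation for Parallel Execution: Which Properties Can Be Combined?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A blockchain that executes transactions on several threads needs a rule for dividing the cost of a block among its transactions. Acilan, Constantinescu, Heimbach and Wattenhofer call such a rule a *Gas Computation Mechanism (GCM)* and list nine desirable properties. They prove that Easy Gas Estimation conflicts with Efficiency and, for non-constant mechanisms, with Scheduling Monotonicity.

We extend their theorem to a complete classification, for nonnegative gas, blocks of arbitrary size and optimal lock-based scheduling on $n\ge2$ threads. Scheduling Monotonicity and Transaction Bundling together rule out Efficiency. Combined with Set Inclusion, they force every charge to be zero. Among the eight non-computational properties, in their non-strict form, there are no further conflicts. We also determine when each conflict survives if estimation, Efficiency, Scheduling Monotonicity and Bundling hold only up to constant factors.

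Finally, we consider blocks of at most $m$ transactions and mechanisms that never charge a block more than its makespan. Under Scheduling Monotonicity and Bundling, the best guaranteed fraction of the makespan is exactly $m/2^{m-1}$ for $n\ge3$. For $n=2$, it is within a factor $1+O(2^{-m/2})$ of this value.

**Keywords:** blockchain, gas computation mechanism, parallel execution, cost sharing

## 1 Introduction

Parallel execution raises the throughput of a blockchain, but it also changes what a transaction costs the network. On one thread, the time needed for a block is the sum of the times of its transactions. On several threads, a long transaction may add nothing to the running time, while a short one that locks a popular storage key delays everything else. A fee market must decide how to charge for this difference.

Acilan, Constantinescu, Heimbach and Wattenhofer [1] separate this decision from the auction for block space. In their framework, a *Gas Computation Mechanism (GCM)* assigns gas to the transactions of a block, and a *Transaction Fee Mechanism (TFM)* prices that gas. They propose nine properties for a GCM. Their main theorem concerns Easy Gas Estimation, which asks that a transaction's gas be independent of the rest of the block. It shows that this property is incompatible with Efficiency (the total gas equals the block's makespan). For non-constant mechanisms, it is also incompatible with Scheduling Monotonicity (a transaction that delays the block more pays no less).

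That theorem does not say what becomes possible once Easy Gas Estimation is weakened or dropped. In particular, it leaves room for a mechanism that is efficient, scheduling-monotone and immune to users bundling their transactions. We show that no such mechanism exists, and we identify all the combinations that can be achieved.

**Our Contributions.** We use the model of [1], with nonnegative gas and the optimal scheduler on $n\ge2$ threads.

- **A complete classification.** We prove two new incompatibilities, neither involving Easy Gas Estimation. Together with the two from [1], they decide which sets of the eight non-strict, non-computational properties a non-constant GCM can satisfy (Theorem 2). If $\mathrm P\ne\mathrm{NP}$, the ninth property, polynomial-time computability, adds exactly one more conflict (Corollary 3).
- **Sharp thresholds.** The classification covers constant-factor relaxations. Estimation within a factor $\alpha$ and Efficiency within a factor $\beta$ are compatible exactly when $\alpha\beta\ge n$. For blocks of unbounded size, the new incompatibilities survive all constant-factor relaxations of Scheduling Monotonicity and Efficiency. They disappear exactly when bundling two transactions is allowed to save a factor of $2$.
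- **The exact loss on bounded blocks.** On blocks of at most $m$ transactions, the best Efficiency factor compatible with Scheduling Monotonicity and Bundling is $2^{m-1}/m$ for $n\ge3$. For $n=2$, we determine it asymptotically (Theorem 4).

None of the lower bounds assumes that the mechanism is continuous or treats similar transactions alike.

## 2 Model

There are infinitely many *storage keys*. A *transaction* $x$ has a time $t(x)>0$ and a finite non-empty set of keys $K(x)$, and every such pair belongs to some transaction. Two transactions *conflict* if they share a key. Distinct transactions $x,y$ have a *concatenation* $xy$, with time $t(x)+t(y)$ and keys $K(x)\cup K(y)$.

A *block* is a finite set $T$ of transactions. We write $W(T)=\sum_{x\in T}t(x)$ for its *load*, and abbreviate $T\cup\{x\}$ and $T\setminus\{x\}$ to $T+x$ and $T-x$.

Fix a finite number $n\ge2$ of threads. A schedule runs each transaction on one thread without interruption. Transactions that share a thread or a key may not overlap in time. Let $v(T)$ be the smallest makespan of a schedule for $T$. Then $W(T)/n\le v(T)\le W(T)$ and, as noted in [1]:

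- **(S1)** $v(T)\le v(T')$ if $T\subseteq T'$.
- **(S2)** $v(T+x+y)\le v(T+xy)$.
- **(S3)** $v(T+x)\le v(T+y)$ if $t(x)\le t(y)$ and $K(x)\subseteq K(y)$.

Here and below, transactions added to $T$ are understood not to belong to $T$.

A *GCM* assigns a real number $\mathrm{gas}_T(x)\ge0$ to each transaction $x$ of each block $T$. For $S\subseteq T$, put $\mathrm{gas}_T(S)=\sum_{x\in S}\mathrm{gas}_T(x)$. The charge for *joining* $T$ is

$$p_T(x):=\mathrm{gas}_{T+x}(x).$$

We often specify a finite family of transactions by their times and their conflict graph. To realize it, give each vertex a private key and each edge a key shared by its endpoints. The private keys ensure that concatenations of different subfamilies are different transactions.

## 3 GCM Properties

Fix parameters $\alpha,\beta,\gamma,\delta\ge1$. When all four equal $1$, the following are the non-strict properties of [1]. We omit a parameter from a property's name when it equals $1$.

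1. **Storage Key Monotonicity.** If $t(x)=t(y)$ and $K(x)\subseteq K(y)$, then $p_T(x)\le p_T(y)$.
2. **Time Monotonicity.** If $t(x)\le t(y)$ and $K(x)=K(y)$, then $p_T(x)\le p_T(y)$.
3. **Storage Key-Time Monotonicity.** If $t(x)\le t(y)$ and $K(x)\subseteq K(y)$, then $p_T(x)\le p_T(y)$.
4. **Set Inclusion.** If $T_1\subseteq T_2$ are disjoint from $T$, then $\mathrm{gas}_{T\cup T_1}(T_1)\le\mathrm{gas}_{T\cup T_2}(T_2)$.
5. **$\delta$-Transaction Bundling**, or $\delta$-Bundling. $p_{T+y}(x)+p_{T+x}(y)\le\delta\,p_T(xy)$.
6. **$\gamma$-Scheduling Monotonicity.** If $v(T+x)<v(T+y)$, then $p_T(x)\le\gamma\,p_T(y)$.
7. **$\beta$-Efficiency.** $v(T)/\beta\le\mathrm{gas}_T(T)\le v(T)$.
8. **$\alpha$-Easy Gas Estimation.** $p_T(x)\le\alpha\,p_{T'}(x)$ for all $T,T'$ not containing $x$.
9. **Poly-time Computable.** $p_T(x)$ can be computed in polynomial time when times are rationals written in binary.

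Our starting point is the following result.

**Theorem 1 (Acilan et al. [1, Section 3]).** *A GCM with Easy Gas Estimation and Scheduling Monotonicity is constant. No GCM has both Easy Gas Estimation and Efficiency.*

For approximate properties we need an approximate counterpart of constant mechanisms. Call a GCM *$C$-flat* if $p_T(x)\le C\,p_{T'}(y)$ for all $T,x,T',y$. Call it *flat* if it is $C$-flat for some finite $C$. A flat mechanism charges arbitrarily long and arbitrarily short transactions the same, up to a constant factor.

**Theorem 2 (Classification).** *Let $n\ge2$ and $\alpha,\beta,\gamma,\delta\ge1$. A subset of Properties 1–8 is satisfied by some non-flat GCM if and only if it contains no conflict that applies in the table below. Each conflict has the stated consequence.*

| | Conflict | Applies | Consequence |
|---|---|---|---|
| (a) | $\alpha$-Easy Gas Estimation, $\gamma$-Scheduling Monotonicity | always | The GCM is $(\alpha\gamma)^2$-flat, and this constant is optimal. |
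| (b) | $\alpha$-Easy Gas Estimation, $\beta$-Efficiency | if $\alpha\beta<n$ | No such GCM exists. |
| (c) | $\gamma$-Scheduling Monotonicity, $\delta$-Bundling, $\beta$-Efficiency | if $\delta<2$ | No such GCM exists. |
| (d) | $\gamma$-Scheduling Monotonicity, $\delta$-Bundling, Set Inclusion | if $\delta<2$ | Every charge is zero. |

*If $\alpha=\gamma=1$, the equivalence also holds with "non-constant" in place of "non-flat".*

Theorem 1 consists of rows (a) and (b) with all parameters equal to $1$. In that case, we can also account for the ninth property.

**Corollary 3.** *Fix $n\ge2$, let all parameters equal $1$, and assume $\mathrm P\ne\mathrm{NP}$. A subset of Properties 1–9 is satisfied by a non-constant GCM if and only if it contains none of (a)–(d) and does not contain both Efficiency and Poly-time Computable.*

Our last result measures conflict (c) on blocks of bounded size. Let $\beta^*(m,n)$ be the infimum of all $\beta\ge1$ for which some GCM with Scheduling Monotonicity and Bundling is $\beta$-Efficient on every block of at most $m$ transactions.

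**Theorem 4 (Efficiency loss).** *For every $m\ge1$ and $n\ge3$,*

$$\beta^*(m,n)=\frac{2^{m-1}}m .$$

*For two threads,*

$$\bigl(1-2^{-\lceil m/2\rceil}\bigr)\frac{2^{m-1}}m\le\beta^*(m,2)\le\frac{2^{m-1}}m .$$

*The lower bounds hold even if Scheduling Monotonicity and Bundling are imposed only on blocks of at most $m$ transactions.*

Thus the unrelaxed conflict (c) already arises with three transactions when $n\ge3$, and with four when $n=2$.

## 4 GCM Proposals

Four mechanisms suffice for the positive half of Theorem 2.

### 4.1 Mechanisms with Exact or Approximate Gas Estimation

The *current* GCM of [1] is $\mathrm{gas}_T(x)=t(x)$. The *Capped Time-Proportional Makespan* GCM is

$$\mathrm{gas}^{\mathrm{CTPM}}_T(x):=\frac{t(x)}{W(T)}\cdot\min\Bigl\{v(T),\frac{W(T)}\beta\Bigr\}.$$

For $\beta=1$, this is the Time-Proportional Makespan (TPM) mechanism of [1]. For $\beta\ge n$, it is a multiple of the current GCM.

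### 4.2 Mechanisms with Scheduling Monotonicity

We use the *Equally-Split Makespan* GCM of [1] and the *Halved-Split Makespan* GCM:

$$\mathrm{gas}^{\mathrm{ESM}}_T(x):=\frac{v(T)}{|T|},\qquad \mathrm{gas}^{\mathrm{HSM}}_T(x):=\frac{v(T)}{2^{|T|-1}}.$$

The latter is the Exponentially-Split Makespan (XSM) mechanism of [1], rescaled and with base $2$ in place of $3$.

**Lemma 5.** *All four mechanisms are non-flat and satisfy Properties 1–3. They also have the properties below, where a dash means that nothing is claimed.*

| Property | Current | CTPM | ESM | HSM |
|---|---|---|---|---|
| Set Inclusion | yes | yes | yes | – |
| Bundling | yes | yes | factor $2$ | yes |
| Scheduling Monotonicity | – | – | yes | yes |
| Efficiency | – | factor $\beta$ | yes | factor $2^{m-1}/m$ on blocks of size at most $m$ |
| Easy Gas Estimation | yes | factor $\max\{1,n/\beta\}$ | – | – |

The verification is routine and appears in Appendix A.

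## 5 Analysis of Arbitrary GCMs

### 5.1 Mechanisms with Approximate Gas Estimation

Rows (a) and (b) follow by refining the arguments of [1]. In particular, the blocking transaction $c$ in the next proof comes from there.

**Lemma 6.** *A GCM with $\alpha$-Easy Gas Estimation and $\gamma$-Scheduling Monotonicity is $(\alpha\gamma)^2$-flat. No smaller constant works for all such GCMs.*

*Proof.* Fix $x\notin T$ and $y\notin T'$. Choose $z$ with $t(z)>v(T+x)$ and a single key outside $K(y)$. Choose $c$ with $t(c)>\max\{t(y),t(z)\}$ and a single key inside $K(y)$. Then $v(T+x)<v(T+z)$ and

$$v(\{c,z\})=t(c)<t(c)+t(y)=v(\{c,y\}).$$

Applying the two properties alternately gives

$$p_T(x)\le\gamma\,p_T(z)\le\alpha\gamma\,p_{\{c\}}(z)\le\alpha\gamma^2p_{\{c\}}(y)\le\alpha^2\gamma^2p_{T'}(y).$$

Appendix B gives a mechanism attaining this ratio. ∎

**Lemma 7.** *If a GCM has $\alpha$-Easy Gas Estimation and $\beta$-Efficiency, then $\alpha\beta\ge n$.*

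*Proof.* Let $T$ consist of $n$ pairwise non-conflicting transactions of time $1$. Each pays at least $1/\beta$ when alone, and hence at least $1/(\alpha\beta)$ in $T$. Their total is at most $v(T)=1$. ∎

### 5.2 Mechanisms without Easy Gas Estimation

Rows (c) and (d) rest on the following idea. If we repeatedly split a transaction in two and follow one half, Bundling makes the last piece exponentially cheap on average. If that piece would increase the makespan, Scheduling Monotonicity passes its low charge on to any transaction that would not. We build a block in which this argument applies to every transaction at once.

A *ladder* is a set of transactions divided into *lanes*, with the lanes grouped into *rungs* of one or two lanes each. Transactions in different lanes of the same rung do not conflict, and all other pairs do. Deleting transactions, or concatenating transactions within a lane, preserves this structure.

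**Lemma 8.** *The makespan of a ladder is the sum, over its rungs, of the largest lane load in the rung.*

*Proof.* The heaviest lanes, one per rung, together form a pairwise conflicting set, which gives the lower bound. For the upper bound, execute the rungs one after another, with one thread per lane. ∎

Now take $2^r$ transactions of time $R/2^r$, each with a private key, and concatenate them along a complete binary tree. The root $\rho$ has time $R$. Walk from $\rho$ to a uniformly random leaf $\lambda$, and let $S$ be the set of children not taken on the way. The members of $S$ have times $R/2,R/4,\dots,R/2^r$. We call $(S,\lambda)$ a *random cut* of the tree.

**Lemma 9.** *Under $\delta$-Bundling, every block $T$ that uses none of the tree's private keys satisfies*

$$\mathbb E\,p_{T\cup S}(\lambda)\le(\delta/2)^r\,p_T(\rho).$$

*Proof.* Suppose the walk is at a node $xy$, and let $T'$ be $T$ together with the children not taken so far. The next step replaces $p_{T'}(xy)$ by $p_{T'+y}(x)$ or $p_{T'+x}(y)$, with equal probability. The average of these is at most $(\delta/2)\,p_{T'}(xy)$. Apply this $r$ times. ∎

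**Lemma 10.** *Suppose a GCM has $\gamma$-Scheduling Monotonicity and $\delta$-Bundling with $\delta<2$. For all $\ell,\varepsilon>0$, some block $B$ contains a transaction of time $\ell$ and satisfies $\mathrm{gas}_B(B)<\varepsilon$.*

*Proof.* Choose the unit of time so that $\ell=1/2$, and fix a transaction $u$ of time $2$. Fix an even integer $s\ge2$ with $\delta(\delta/2)^{s-1}<1$. For an integer $r\ge1$, put $q=2^{-r}$ and $\theta=q/2$.

*The block.* Take a ladder with lanes $1,\dots,s$, in which rung $j$ consists of lanes $2j-1$ and $2j$. Lane $i$ holds $2^r$ transactions of equal time and total load $R_i$, where

$$R_{2j-1}=\theta^{j-1},\qquad R_{2j}=\theta^{j-1}-\eta .$$

The small number $\eta>0$ is chosen below. In each lane $i$, form a binary tree with root $\rho_i$ and independently take a random cut $(S_i,\lambda_i)$. Let

$$B=S_1\cup\dots\cup S_s .$$

This block has $sr$ transactions, one of which has time $R_1/2=\ell$. Its load in lane $i$ is $(1-q)R_i$.

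Fix a lane $d$, condition on its cut, and fix $w\in S_d$. To bound the expected charge of $w$, define

$$P_i=(S_d-w)\cup\bigcup_{j\le i,\ j\ne d}S_j\qquad(0\le i\le s).$$

Then $P_s=B-w$. For $i\ne d$, the ladders $P_{i-1}+\rho_i$ and $P_i+\lambda_i$ have the same lane loads. Denote their common makespan by $H_i$.

*Claim: for small $\eta>0$, the numbers $H_i$ with $i\ne d$ strictly decrease in $i$ and all exceed $v(B)$.*

First evaluate Lemma 8 at $\eta=0$, with lane $i$ in rung $j$. Every earlier rung has a lane other than $d$, and that lane holds its full set from the cut. Hence

$$H_i=(1-q)\sum_{a=1}^{j-1}\theta^{a-1}+\theta^{j-1}+D_j,$$

where $D_j=W(S_d-w)$ if lane $d$ lies in a rung after $j$, and $D_j=0$ otherwise. Since $D_j$ is non-increasing, this expression falls by at least $(q-\theta)\theta^{j-1}>0$ from rung $j$ to rung $j+1$. In the last rung it exceeds $v(B)$ by $q\theta^{s/2-1}>0$. By continuity, these strict inequalities persist for small $\eta$. One value of $\eta$ works for all the finitely many choices of $d$ and $w$.

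It remains to compare the two lanes of a rung $j$ that does not contain $d$. All other rungs contribute equally to $H_{2j-1}$ and $H_{2j}$. Rung $j$ contributes $R_{2j-1}$ to the former and $\max\{(1-q)R_{2j-1},R_{2j}\}$ to the latter. The second quantity is smaller because $\eta>0$. This proves the claim.

*The charge of $w$.* List the $s-1$ lanes other than $d$ in increasing order. We have four estimates.

1. For the last lane $i$ in the list, $P_i=B-w$ and $v(B)<H_i$. Therefore $\mathrm{gas}_B(w)\le\gamma\,p_{P_i}(\lambda_i)$.
2. For each lane $i$ in the list, its cut is independent of $P_{i-1}$. Lemma 9 gives $\mathbb E\,p_{P_i}(\lambda_i)\le(\delta/2)^r\,\mathbb E\,p_{P_{i-1}}(\rho_i)$.
3. For consecutive lanes $i<i'$ in the list, $P_{i'-1}=P_i$ and $H_{i'}<H_i$. Therefore $p_{P_{i'-1}}(\rho_{i'})\le\gamma\,p_{P_i}(\lambda_i)$.
4. For the first lane $i$ in the list, $P_{i-1}=S_d-w$. As charges are nonnegative, $\delta$-Bundling implies $p_{T+y}(x)\le\delta\,p_T(xy)$. Use this to concatenate the $r-1$ members of $S_d-w$ onto $\rho_i$, one at a time. The resulting transaction has time less than $t(u)=2$, so $p_{P_{i-1}}(\rho_i)\le\delta^{r-1}\gamma\,p_\varnothing(u)$.

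Together they yield

$$\mathbb E\,\mathrm{gas}_B(w)\le\gamma^s\delta^{r-1}(\delta/2)^{r(s-1)}p_\varnothing(u).$$

Sum over $w\in S_d$, remove the conditioning, and sum over $d$. This gives

$$\mathbb E\,\mathrm{gas}_B(B)\le s\gamma^s\,p_\varnothing(u)\cdot r\bigl(\delta(\delta/2)^{s-1}\bigr)^r .$$

Neither $s$ nor $u$ depends on $r$, so the right side tends to $0$ as $r\to\infty$. For large $r$, some outcome $B$ has $\mathrm{gas}_B(B)<\varepsilon$. ∎

**Lemma 11.** *A GCM with $\gamma$-Scheduling Monotonicity and $\delta$-Bundling, where $\delta<2$, is not $\beta$-Efficient for any $\beta$. If it also has Set Inclusion, all its charges are zero.*

*Proof.* Lemma 10 with $\ell=1$ and $\varepsilon=1/\beta$ gives a block with $\mathrm{gas}_B(B)<1/\beta\le v(B)/\beta$. This proves the first statement.

Now assume Set Inclusion. We prove $p_T(x)=0$ for all $x\notin T$ by induction on $|T|$. For $T=\varnothing$, apply Lemma 10 with some $\ell>t(x)$, and let $y\in B$ have time $\ell$. Then

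$$p_\varnothing(x)\le\gamma\,p_\varnothing(y)\le\gamma\,\mathrm{gas}_B(B)<\gamma\varepsilon .$$

Since $\varepsilon$ is arbitrary, $p_\varnothing(x)=0$.

For non-empty $T$, choose $y\in T$ and a transaction $z$ with $t(z)>v(T+x)$. Both $z$ and $zy$ are longer than every member of $T$, so neither belongs to $T$. By the induction hypothesis,

$$p_T(x)\le\gamma\,p_T(z)\le\gamma\delta\,p_{T-y}(zy)=0 .\qquad∎$$

### 5.3 Completing the Classification

*Proof of Theorem 2.* Lemmas 6, 7 and 11 establish the consequences in the table. In each row, any GCM that remains is flat, and it is constant if $\alpha=\gamma=1$.

Conversely, let $\mathcal P$ be a subset of Properties 1–8 containing no conflict that applies. We pick a mechanism from Lemma 5.

Suppose first that $\mathcal P$ omits Property 6. If it also omits Property 7, the current GCM works. Otherwise CTPM works, because by (b) either $\mathcal P$ omits Property 8 or $\alpha\ge\max\{1,n/\beta\}$.

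Suppose next that $\mathcal P$ contains Property 6. By (a), it omits Property 8. If it omits Property 5, or if $\delta\ge2$, then ESM works. Otherwise, by (c) and (d), it omits Properties 7 and 4, and HSM works.

All four mechanisms are non-flat, and hence non-constant. ∎

Corollary 3 is proved in Appendix B.

### 5.4 Blocks of Bounded Size

We now prove Theorem 4. HSM gives the upper bounds, and the case $m=1$ is immediate. So let $m\ge2$, and fix a GCM with Scheduling Monotonicity, Bundling and $\beta$-Efficiency on blocks of at most $m$ transactions.

The proof of Lemma 10 gains nothing from the lane containing $w$. To reach the exact constant, we must gain a factor of $2$ from each of the other $m-1$ transactions.

For a small $\eta>0$ and $0\le i\le m$, put $\tau_i=1-i\eta$ and $h_i=\tau_i-\eta/2$. Then $h_i<\tau_i<h_{i-1}$ for $i\ge1$. For $|T|\le m-1$, define

$$\Phi_i(T):=\sup\{p_T(z): z\notin T,\ v(T+z)<h_i\}\in[0,\infty],$$

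with $\sup\varnothing=0$. Clearly $\Phi_i(T)\le\Phi_{i-1}(T)$. Also $\Phi_0(\varnothing)\le1$, since a lone transaction pays at most its time.

Call distinct transactions $x,y$ an *$i$-split of $T$* if $x,y,xy\notin T$ and both $v(T+x+y)$ and $v(T+xy)$ lie in $[h_i,\tau_i]$.

**Lemma 12.** *If $i\ge1$, $|T|\le m-2$ and $x,y$ form an $i$-split of $T$, then*

$$\Phi_i(T+x)+\Phi_i(T+y)\le\Phi_{i-1}(T).$$

*Proof.* If $v(T+x+z)<h_i$, then $v(T+x+z)<v(T+x+y)$. Scheduling Monotonicity therefore gives $\Phi_i(T+x)\le p_{T+x}(y)$. Likewise $\Phi_i(T+y)\le p_{T+y}(x)$. By Bundling, the sum is at most $p_T(xy)$. This is at most $\Phi_{i-1}(T)$ because $v(T+xy)<h_{i-1}$. ∎

**Lemma 13.** *Let $B=\{X_1,\dots,X_m\}$ be a random block of $m$ transactions, with finitely many outcomes, each satisfying $V\le v(B)<h_m$. Suppose that for every $d\in\{1,\dots,m\}$, the sets $P_i=\{X_j:j\le i,\ j\ne d\}$ satisfy*

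$$\mathbb E\,\Phi_i(P_i)\le\tfrac12\,\mathbb E\,\Phi_{i-1}(P_{i-1})\qquad(1\le i\le m,\ i\ne d).\tag{1}$$

*Then $\beta\ge V\,2^{m-1}/m$.*

*Proof.* Fix $d$. Since $P_d=P_{d-1}$, we have $\Phi_d(P_d)\le\Phi_{d-1}(P_{d-1})$. Together with (1), this gives $\mathbb E\,\Phi_m(P_m)\le2^{1-m}$. Since $v(P_m+X_d)=v(B)<h_m$, we also have $\mathrm{gas}_B(X_d)\le\Phi_m(P_m)$. Summing over $d$ yields

$$V/\beta\le\mathbb E\,\mathrm{gas}_B(B)\le m\,2^{1-m}.\qquad∎$$

**A ladder of splits.** For $0\le b<1$ and $1\le a\le m$, define a ladder $\mathcal L(b,a)$ with lanes $a,\dots,m$. Its rungs are $\{a,a+1\},\{a+2,a+3\},\dots$, and the last rung may have a single lane. Call the first lane of each rung its *leader*. Lane $i$ holds two *candidates* $z_i,z_i'$, each of time $\ell_i$, defined recursively by

$$2\ell_i=\tau_i-b-\sum_j\ell_j ,$$

where $j$ ranges over the leaders of the rungs before the rung of $i$.

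In a rung $\{j,j+1\}$ we have $\ell_{j+1}=\ell_j-\eta/2$. As $\eta\to0$, the times in the $k$th rung tend to $(1-b)2^{-k}$. Hence, for small $\eta$, all times are positive, and $2\ell_{j+1}\ge\ell_j$ in each two-lane rung. The following two facts then hold for small $\eta$.

**(L1)** *If $U$ consists of one candidate from every lane, then $b<b+v(U)<h_m$.*

Indeed, suppose there are $k$ rungs. By Lemma 8, $b+v(U)\to1-(1-b)2^{-k}$ as $\eta\to0$, whereas $h_m\to1$.

**(L2)** *If $U$ consists of one candidate from each of the lanes $a,\dots,i-1$, with at most one lane left out, then*

$$b+v(U+z_i+z_i')=b+v(U+z_iz_i')\in\{h_i,\tau_i\}.$$

Indeed, the rung of $i$ contributes $2\ell_i$ in Lemma 8. Each earlier rung contributes the time of its leader, or $\eta/2$ less if its leader was left out.

*Proof of Theorem 4 for $n=2$.* Choose each $X_i$ independently and uniformly from lane $i$ of $\mathcal L(0,1)$. For $i\ne d$, fact (L2) says that the two candidates in lane $i$ form an $i$-split of $P_{i-1}$. Since $|P_{i-1}|\le m-2$, Lemma 12 gives (1). By (L1) and its proof, $v(B)<h_m$, and $v(B)\to1-2^{-\lceil m/2\rceil}$ as $\eta\to0$. Apply Lemma 13 and let $\eta\to0$. ∎

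A third thread lets us bring the makespan of every outcome arbitrarily close to $1$.

*Proof of Theorem 4 for $n\ge3$.* Fix $0<\varepsilon<1/m$ and put $b=1-\varepsilon$. Choose $\eta$ so small that $\tau_m>b+\eta$ and that (L1) and (L2) hold for all ladders $\mathcal L(b,a)$. We use the following transactions:

- for $1\le i<m$, a *long* transaction $x_i$ of time $b$ and a *short* transaction $y_i$ of time $\tau_i-b$;
- the candidates of pairwise disjoint ladders $\mathcal L(b,a)$, for $2\le a\le m$;
- one more transaction $x^*$, of time $(\tau_m+b)/2$.

Apart from those inside each ladder, the conflicts are exactly as follows. Each $x_i$ conflicts with $y_i$ and with all ladder candidates. The transaction $x^*$ conflicts with the two candidates of $\mathcal L(b,m)$.

The short transactions have total time less than $(m-1)\varepsilon<b$. Let $A$ consist of one or two long transactions and some short transactions with other indices. Let $U$ be a subset of one ladder, possibly with concatenations inside lanes. Then

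$$v(A\cup U)=b+v(U).\tag{2}$$

For the upper bound, run the long transactions on two threads and the short ones on a third, and then run $U$. The lower bound holds because a long transaction conflicts with all of $U$.

*The block.* For $i=1,2,\dots$, toss a fair coin to choose $X_i\in\{x_i,y_i\}$. Stop once two long transactions have been chosen or $X_{m-1}$ has been chosen, whichever happens first. Let $a$ be the next index.

- If at least one long transaction was chosen, draw $X_a,\dots,X_m$ independently and uniformly from the corresponding lanes of $\mathcal L(b,a)$.
- Otherwise $a=m$, and we set $X_m=x^*$.

In the first case, (2) and (L1) give $b<v(B)<h_m$. In the second, $v(B)=t(x^*)$, which lies in the same interval because $\tau_m>b+\eta$.

*Verifying (1).* Fix $d$ and $i\ne d$. If $i=m$, let $F$ be the event that $P_{m-1}$ contains no long transaction. If $i<m$, let $F$ be the empty event. In both cases, $F$ is determined by $X_1,\dots,X_{i-1}$.

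Outside $F$, condition on $X_1,\dots,X_{i-1}$. There are two cases.

- *The coin tossing continues at step $i$.* Then $P_{i-1}$ consists of short transactions and at most one long transaction. It fits on two threads within time $b$ and has no conflict with $x_i$ or $y_i$. These two conflict with each other and have total time $\tau_i>b$, so they form an $i$-split of $P_{i-1}$.
- *The coin tossing has stopped.* Then $P_{i-1}$ contains a long transaction. Indeed, if two were chosen, at most one of them is $X_d$. If fewer were chosen, then $i=m$, and we are outside $F$. So $X_i$ is drawn from lane $i$ of $\mathcal L(b,a)$. By (2) and (L2), the two candidates form an $i$-split of $P_{i-1}$.

In both cases $X_i$ is uniform on an $i$-split. By Lemma 12, the conditional expectation of $\Phi_i(P_i)$ is at most $\Phi_{i-1}(P_{i-1})/2$.

On $F$, we condition only on $F$ itself. This event says that all coins other than the $d$th chose the short transaction. Thus $P_{m-1}$ equals the fixed set $Y=\{y_j:j<m,\ j\ne d\}$, and the $d$th coin is still fair. Consequently, $X_m=x^*$ with probability $1/2$, and $X_m$ equals each of the two candidates $z,z'$ of $\mathcal L(b,m)$ with probability $1/4$.

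Each of $z,z'$ has time $(\tau_m-b)/2=\tau_m-t(x^*)$ and conflicts with $x^*$. None of these three transactions conflicts with $Y$. Hence both $x^*,z$ and $x^*,z'$ are $m$-splits of $Y$. Adding the two inequalities from Lemma 12 and dividing by $4$ gives

$$\tfrac12\Phi_m(Y+x^*)+\tfrac14\Phi_m(Y+z)+\tfrac14\Phi_m(Y+z')\le\tfrac12\Phi_{m-1}(Y).$$

This is the required bound on $F$, so (1) holds. Lemma 13 gives $\beta\ge(1-\varepsilon)2^{m-1}/m$. Let $\varepsilon\to0$. ∎

## 6 Consequences for Fee Market Design

With all parameters equal to $1$, Theorem 2 leaves exactly four maximal feasible subsets of Properties 1–8. Each contains Properties 1–3, and each is attained by a mechanism analyzed in [1].

| Further properties | Mechanism in [1] |
|---|---|
| Set Inclusion, Bundling, Easy Gas Estimation | Current, Weighted Area |
| Set Inclusion, Bundling, Efficiency | TPM |
| Set Inclusion, Scheduling Monotonicity, Efficiency | ESM |
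| Bundling, Scheduling Monotonicity | XSM |

Theorem 1 implies that the first set is maximal. The maximality of the other three needs conflicts (c) and (d). In particular, no mechanism adds one of the remaining properties to those of TPM, which [1] recommends for block-level pricing.

The exponential decay of XSM is also unavoidable. Consider any GCM with Scheduling Monotonicity and Bundling that never charges a block more than its makespan. With three or more threads, it charges some block of at most ten transactions less than $2\%$ of its makespan.

The conflict between estimation and Efficiency is much milder, and CTPM attains every point of the optimal trade-off $\alpha\beta=n$. On $16$ threads, for example, it achieves both properties within a factor of $4$, while satisfying Properties 1–5 exactly.

## 7 Related Work

### 7.1 Fee Mechanisms and Parallel Execution

Roughgarden [8] developed the incentive framework for TFMs, and Chung and Shi [2] proved impossibility results within it. Ndiaye [7] studies posted prices for parallel execution queues. These works concern prices and bids, whereas a GCM determines the quantity being priced.

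The closest work is that of Acilan et al. [1]. The model, the unrelaxed properties and the unrelaxed conflicts (a) and (b) are theirs. The mechanisms in Section 4 are theirs or simple modifications of theirs. Wadhwa, Yaish, Zhang and Nayak [10] extend the framework to uncertain execution and fake transactions. They introduce shill-proofness and show that it is incompatible with Efficiency. Conflicts (c) and (d) need no property beyond the original list.

### 7.2 Merging, Splitting and Cost Sharing

Moulin [6] studies the merging and splitting of jobs on a single server, where the costs arise from waiting.

Repeated halving is a known argument in the study of false identities. Mazorra and Della Penna [5, Proposition 3] show that an optimal symmetric Sybil-proof rule distributes the fraction $m/2^{m-1}$ of a fixed reward among $m$ identical participants. Tsuruta et al. [9] find a related exponential loss in cake cutting.

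Theorem 4 has the same constant as [5], but in that setting symmetry makes all shares equal, so halving one share halves them all. Here transactions differ in time and keys, and Bundling alone causes no loss, as TPM shows. The loss comes from the ladder constructions, which use Scheduling Monotonicity to carry the halving over to every transaction of one block.

Bounding cost shares by averaging over a random instance is a technique used by Immorlica, Mahdian and Mirrokni [3] for cross-monotonic cost sharing.

## 8 Conclusion

Four conflicts determine which of the eight non-computational GCM properties can be combined, both in exact form and under the constant-factor relaxations of Section 3. Two of them remain after Easy Gas Estimation is dropped, and both come from combining Scheduling Monotonicity with Bundling.

We have not classified the strict variants of the properties from [1]. The exact value of $\beta^*(m,2)$ also remains open, within a factor of $1+O(2^{-m/2})$.

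## A Proofs Omitted From Section 4

*Proof of Lemma 5.* The checks follow those in [1]. Each mechanism charges a lone transaction $t(x)$ or $t(x)/\beta$, so none is flat. Property 3 implies Properties 1 and 2. The claims about the current GCM are immediate.

*CTPM.* Put $c(T)=\min\{v(T),W(T)/\beta\}$. Both $v$ and $W$ satisfy (S1)–(S3), so $c$ does too. A non-empty set $S$ that joins $T$ pays

$$\frac{W(S)}{W(T)+W(S)}\,c(T\cup S).$$

The fraction is non-decreasing in $W(S)$ and is unchanged by concatenation within $S$. Hence Property 3, Set Inclusion and Bundling follow from (S3), (S1) and (S2), respectively.

Since $v\le W$, we have $v/\beta\le c\le v$, which is $\beta$-Efficiency. Since $v\ge W/n$, the charge per unit of time lies between $\min\{1/n,1/\beta\}$ and $1/\beta$. This gives the estimation factor $\max\{1,n/\beta\}$.

*ESM and HSM.* In both mechanisms, $p_T(x)$ is $v(T+x)$ times a positive number depending only on $|T|$. This gives Scheduling Monotonicity and, by (S3), Property 3.

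ESM is Efficient by definition. A non-empty set $S$ that joins $T$ pays $\frac{|S|}{|T|+|S|}\,v(T\cup S)$, which is monotone in $S$ by (S1). By (S2),

$$\frac{2\,v(T+x+y)}{|T|+2}\le2\cdot\frac{v(T+xy)}{|T|+1},$$

so ESM has $2$-Bundling.

For HSM, (S2) gives $2\cdot2^{-|T|-1}v(T+x+y)\le2^{-|T|}v(T+xy)$, which is Bundling. A block of $j\ge1$ transactions pays the fraction $j\,2^{1-j}$ of its makespan. This fraction equals $1$ at $j=1$ and is non-increasing in $j$. ∎

## B Proofs Omitted From Section 5

*Optimality of the constant in Lemma 6.* Fix transactions $x_1,x_2$ with the same keys and with times $1$ and $2$. Set $p_T(x)=f_T(x)\,g(x)$, where

$$f_T(x)=\begin{cases}1&\text{if }T=\varnothing,\ t(x)\le1,\\ \alpha^2&\text{if }T=\varnothing,\ t(x)>1,\\ \alpha&\text{if }T\ne\varnothing,\end{cases}\qquad g(x)=\begin{cases}1&\text{if }x=x_1,\\ \gamma^2&\text{if }x=x_2,\\ \gamma&\text{otherwise.}\end{cases}$$

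For fixed $x$, the values $f_T(x)$ differ by a factor of at most $\alpha$. So the mechanism has $\alpha$-Easy Gas Estimation.

Suppose $v(T+x)<v(T+y)$. Then $f_T(x)\le f_T(y)$. By (S3), we have $(x,y)\ne(x_2,x_1)$, and hence $g(x)\le\gamma\,g(y)$. So the mechanism has $\gamma$-Scheduling Monotonicity.

Finally, $p_\varnothing(x_2)=(\alpha\gamma)^2$ and $p_\varnothing(x_1)=1$. ∎

*Proof of Corollary 3.* A GCM that is Efficient and Poly-time Computable lets us compute $v(T)$ in polynomial time by summing charges. Take an instance of the NP-complete problem Partition [4], which asks whether given positive integers with sum $2D$ can be divided into two groups of sum $D$. Create pairwise non-conflicting transactions with these times, together with $n-2$ more of time $D$. The makespan equals $D$ exactly when the partition exists. So such a GCM would imply $\mathrm P=\mathrm{NP}$. With Theorem 2, this proves necessity.

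For sufficiency, let $\mathcal P$ avoid all five conflicts. If it omits Poly-time Computable, apply Theorem 2. Otherwise it omits Efficiency, and the case analysis of Section 5.3 selects the current GCM, ESM or HSM.

The current GCM is Poly-time Computable. In the other two, replace $v(T)$ by $1$, obtaining $\mathrm{gas}_T(x)=1/|T|$ and $\mathrm{gas}_T(x)=2^{1-|T|}$. Both mechanisms are non-constant and Poly-time Computable. Both satisfy Properties 1–3 and Scheduling Monotonicity, because $p_T(x)$ does not depend on $x$. The first has Set Inclusion, since $|S|/(|T|+|S|)$ is non-decreasing in $|S|$. The second satisfies Bundling with equality. ∎
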